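# Redemption for hubs only: a second threshold for non-backtracking clustering at power-law exponents between 3 and 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krzakala et al. argued that the second eigenvector of the non-backtracking matrix finds two communities once its eigenvalue $\mu$ exceeds $\sqrt c$, where $c$ is the branching ratio, provided the degrees have bounded second moment. We show that this is false in the assortative two-group degree-corrected block model with power-law exponent $3<\tau<4$. For $\sqrt c<\mu<c^{1/(\tau-2)}$ the eigenvalue is an isolated outlier, yet every way of thresholding its eigenvector has vanishing overlap. In this window we also find an explicit exponent $\kappa$ at which accuracy jumps from chance to perfect as the expected degree passes $n^\kappa$. The window is sharp: for $\mu>c^{1/(\tau-2)}$ the overlap is positive. Inside it the communities remain detectable, since deleting the endpoints of a small random fraction of the edges repairs the algorithm.

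---

High-degree vertices are the usual reason that spectral clustering breaks down on sparse networks. Krzakala et al. [1] proposed the non-backtracking matrix $B$ as a cure. For the stochastic block model they predicted that the signs of its second eigenvector are correlated with the communities whenever the second eigenvalue leaves the bulk. They extended this prediction to general degree distributions with bounded second moment.

Bordenave, Lelarge and Massoulié [2] proved that thresholding this eigenvector works in the block model. Gulikers, Lelarge and Massoulié [3] did the same for the degree-corrected model with bounded weights. The spectral results of Stephan and Massoulié [4] allow weights up to $e^{o(\sqrt{\log n})}$, and the recent recovery theorem of Dong and McKenzie [5] for the related Bethe Hessian assumes a common expected degree. None of these covers an untruncated power law. It has also been observed that degree heterogeneity distorts the eigenvectors used for clustering [6], and that the leading eigenvector of $B$ can localize [7].

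Here we show that hubs can leave the outlying eigenvalues of $B$ where [1] predicts them while destroying the labeling. The algorithm then has a second threshold, strictly above $\sqrt c$. We locate this threshold, and below it we determine which degrees are still labeled correctly. These statements concern the exact eigenvector at typical vertices, so we need to control its individual entries.

Several ingredients are borrowed. Self-avoiding paths and centered edge weights were used for block models in [8, 9], and telescoping of centered products in [2, 8]. Locating outliers through a determinant on a disk follows the spirit of [10]. The non-Gaussian fluctuations of branching processes with infinite variance are classical [11], as is the study of recursions of our kind through their transforms [12].

## I. Spectral Clustering and Scale-Free Networks

We use the degree-corrected block model [13]. Each of $n$ vertices has a label $\sigma_v=\pm1$ and a weight $w_v\ge1$. Edges are independent, with probabilities
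$$p_{uv}=\frac an\,w_uw_v(1+\theta\sigma_u\sigma_v),\qquad a>0,\quad 0<\theta<1 .$$
In the *power-law model* with exponent $\tau>3$, each group has the weights $(n/2i)^{1/(\tau-1)}$, $1\le i\le n/2$. Thus every $v$ has a *twin* $\bar v$ with the same weight and the opposite label. Expected degrees are asymptotically proportional to weights. The limiting weight $w$ has $\Pr[w>x]=x^{1-\tau}$ and finite second moment. Put
$$c=a\,\mathbb E w^2,\qquad \mu=\theta c,\qquad \beta=\frac{\log c}{\log\mu}.$$
The branching ratio $c$ is called $\tilde c$ in [1]. **We assume throughout that $\mu>\sqrt c$**, so that $1<\beta<2$.

The matrix $B$ is indexed by directed edges. The entry $B_{u\to v,\,v\to x}$ is $1$ for $x\ne u$, and all other entries are zero. With $A$ and $D$ the adjacency and degree matrices, the Ihara–Bass formula [14] states that
$$\det(I-zB)=(1-z^2)^{|E|}\det H(z),\qquad H(z)=I+\frac{z^2D-zA}{1-z^2}. \tag{1}$$
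Let $\lambda_2$ be the eigenvalue of $B$ of second largest modulus, and let $f$ be a null vector of $H(1/\lambda_2)$. This is the vertex form of the eigenvector used in [1]. The *sign rule* labels $v$ by $\operatorname{sgn}f_v$, and its overlap is $|\frac1n\sum_v\sigma_v\operatorname{sgn}f_v|$.

## II. The Non-Backtracking Eigenvector

We first need to know that $f$ is well defined. All limits of random quantities are in probability.

**Proposition 1.** *In the power-law model with $\tau>3$, the two eigenvalues of $B$ of largest modulus are real and simple with high probability, and they tend to $c$ and $\mu$. All others have modulus at most $\sqrt c+o(1)$.*

Our main result is the following. Write $V_W=\{v:w_v\ge W\}$, so that $V_1$ is the whole graph.

**Theorem 2.** *In the power-law model let $3<\tau<4$ and $\sqrt c<\mu<c^{1/(\tau-2)}$. Set*
$$\kappa=\frac{\beta-\tau+2}{(\beta-1)(\tau-1)},$$
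*fix $\varepsilon>0$, and let $W=W(n)\ge1$.*

*(a) If $W\le n^{\kappa-\varepsilon}$, then*
$$\sup_{t\in\mathbb R}\ \frac1{|V_W|}\Big|\sum_{v\in V_W}\sigma_v\mathbf 1\{f_v>t\}\Big|\to0 .$$

*(b) If $W\ge n^{\kappa+\varepsilon}$ and $V_W\ne\emptyset$, then $f$ can be normalized so that*
$$\frac1{|V_W|}\sum_{v\in V_W}\Big|\frac{f_v}{w_v}-\sigma_v\Big|\to0 .$$

Taking $W=1$ shows that the sign rule has vanishing overlap. So does any threshold, even one chosen with knowledge of the labels. The same holds for $k$-means on the entries of $f$ with fixed $k$, since its clusters are intervals.

**Theorem 3.** *Consider the power-law model with $\tau>3$ and $\mu>\sqrt c$.*

*(a) If $\tau\ge4$ or $\mu>c^{1/(\tau-2)}$, the overlap of the sign rule tends to a positive constant.*

*(b) For every such $\tau$ and $\mu$, the following has positive limiting overlap when $\varepsilon>0$ is small enough. Mark each edge independently with probability $\varepsilon$, delete the endpoints of the marked edges, and apply the sign rule to the remaining graph.*

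For example, let $\tau=3.2$ and $c=64$. The communities are detectable for $\mu>8$, but the sign rule fails for $8<\mu<32$. At $\mu=16$ the jump in Theorem 2 occurs at degree $n^{3/11}$, which only about $n^{2/5}$ vertices exceed.

Here is the heuristic picture. Let $\alpha=\tau-2$, and let $\Delta=n^{1/(1+\alpha)}$ be the order of the largest weight. A vertex of this weight at distance $k$ from $v$ adds about $\pm\Delta\mu^{-k}$ to $f_v$. The nearest one is found where $w_vc^k\Delta\approx n$. Hence the signal $w_v\sigma_v$ competes with noise of size $s_\beta(w_v)$, where
$$s_b(w)=\Delta\,(w/\Delta^{\alpha})^{1/b}. \tag{2}$$
At bounded weight the noise diverges exactly when $\beta>\alpha$, which is the window of Theorem 2. Signal and noise balance at $w=n^\kappa$. The next four sections give the proofs.

## III. Sums over Self-Avoiding Paths

Sections III and IV use only the following *general assumptions*. The empirical law of $(w_v,\sigma_v)$ converges to that of an independent pair $(w,\sigma)$ with $\sigma$ uniform. The parameter $a$ may depend on $n$ if it converges. For some fixed $\alpha\in(1,2)$ we have $\#\{v:w_v\ge x\}\lesssim nx^{-1-\alpha}$. Here $\lesssim$ hides constants depending only on fixed parameters. In the power-law model we take $\alpha=\tau-2$ if $\tau<4$, and any $\alpha$ is allowed if $\tau\ge4$.

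Put $\Delta=n^{1/(1+\alpha)}$, $L=\Delta^{1-\alpha/2}$ and $\bar p=\Delta^2/n$. Then $w_v\lesssim\Delta$, $p_{uv}\lesssim\bar p\to0$, $L^2/\sqrt n=\bar p^{3/2}$, and
$$\sum_{w_v>T}w_v^2\lesssim nT^{1-\alpha},\qquad \sum_{w_v\le T}w_v^3\lesssim nT^{2-\alpha},\qquad \sum_vw_v^3\lesssim nL^2. \tag{3}$$

Let $P=(p_{uv})$, diagonal included. In the power-law model $Pw\le cw$ entrywise. In general this holds with any fixed constant above $c$. In that case $c$ in the upper bounds below stands for such a constant, chosen close enough to preserve our strict inequalities. Write
$$q_{uv}=w_uw_v/n,\qquad \hat q_{uv}=\delta_{uv}+q_{uv},$$
so that $(P^k)_{uv}\lesssim c^kq_{uv}$ for $k\ge1$.

Let $X_{uv}=A_{uv}-p_{uv}$, and let $X_\gamma$ be the product of $X$ along a path $\gamma$. Paths are self-avoiding and run in the complete graph unless stated otherwise. Define
$$\Gamma_{uv}(z)=\sum_{\gamma:u\to v}z^{|\gamma|}X_\gamma,\qquad\Gamma_{uu}=1 .$$
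A superscript vertex, as in $\Gamma^x$, restricts the sum to paths avoiding that vertex. A superscript $[k]$ extracts the coefficient of $z^k$.

We repeatedly use *orthogonality*. Products of $X$ over distinct edge sets are orthogonal, and each has second moment at most the corresponding product of $p$. We also need a first-moment bound, for which the triangle inequality would lose a factor $2$ per edge.

**Lemma 4.** *Fix a vertex $u$ and a set $O$. Let $Q_{ij}(g,g')=\sum_\gamma g_{\gamma_0}g'_{\gamma_{i+j}}X_\gamma$, summed over paths $(\gamma_0,\dots,\gamma_{i+j})$ that avoid $O$ and have $\gamma_i=u$. Then both $\mathbb E|Q_{ij}(\delta_x,\delta_v)|$ and $\mathbb E|Q_{ij}(\delta_x,\delta_v)|^2$ are $\lesssim c^{i+j}\hat q_{xu}\hat q_{uv}$.*

*Proof.* Let $\ell_i(g)^2=\sum_xg_x^2(P^i)_{xu}$. Each edge set occurs at most twice, so $\mathbb E|Q_{ij}(g,g')|^2\le2\ell_i(g)^2\ell_j(g')^2$. This gives the second moment.

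Call a sequence of seminorms $N_i$ *admissible* if $N_i\le\ell_i$ and
$$N_{i+1}(\delta_x)\le\sum_yp_{xy}N_i(\delta_y)+N_i(P\delta_x). \tag{4}$$
We claim that then $N_i(\delta_x)\lesssim c^i\hat q_{xu}$. This is clear for $i=0$, and (4) gives $N_1(\delta_x)\le2p_{xu}$. For $i\ge1$ let $C_i=\max_xN_i(\delta_x)/(c^iq_{xu})$. Split $P\delta_x$ into its entries at weights at most $T$ and above $T$. Bound the first part by $\ell_i$ and the second by the triangle inequality. By (3),
$$N_i(P\delta_x)\lesssim q_{xu}\big[(c^iT)^{1/2}+C_ic^iT^{1-\alpha}\big].$$
With $T=c^{i/2}$, (4) gives $C_{i+1}\le C_i\big(1+O(c^{-i(\alpha-1)/2})\big)+O(c^{-i/4})$. Hence $C_i$ is bounded, as claimed.

Now let $N_i(g)$ be the supremum of $\mathbb E|Q_{ij}(g,g')|/\sqrt2$ over $O$, $j$ and $g'$ with $\ell_j(g')\le1$. To check (4), write the first edge as $A_{xy}-p_{xy}$. The rest of the path avoids $O\cup\{x\}$, so it is independent of $A_{xy}$. Thus $\mathbb E|Q_{ij}(\delta_x,g')|\lesssim c^i\hat q_{xu}\ell_j(g')$.

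The same argument at the last edge shows that a constant multiple of
$$N'_j(g')=\sup_{O,i,x}\frac{\mathbb E|Q_{ij}(\delta_x,g')|}{c^i\hat q_{xu}}$$
is admissible. Applying the claim to it finishes the proof. ∎

Fix $r\in(1/\mu,1/\sqrt c)$. Let $|z|\le r$, and let $\phi,\phi'$ be deterministic vectors bounded entrywise by a constant times $w$. Orthogonality and (3) give
$$\Big\|\sup_{|z|\le r}\tfrac1n\big|\phi'^{T}(\Gamma-I)\phi\big|\Big\|_{L^2}\lesssim\bar p^{3/2}, \tag{5}$$
$$\mathbb E\big|(\Gamma\phi)_v-(\Gamma^u\phi)_v\big|^2\lesssim\hat q_{uv}(w_u^2+w_uL^2). \tag{6}$$
For $k\ge1$, split $\phi$ at weight $T$. Lemma 4 and orthogonality give
$$\mathbb E\big|(\Gamma^{[k]}\phi_{>T})_v\big|\lesssim w_vc^kT^{1-\alpha},\qquad \mathbb E\big|(\Gamma^{[k]}\phi_{\le T})_v\big|^2\lesssim w_vc^k\min(T,\Delta)^{2-\alpha}. \tag{7}$$
Take $T=(w_vc^k)^{1/\alpha}$ or $T=\infty$, whichever is better. In the notation (2),
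$$\mathbb E\big|(\Gamma^{[k]}\phi)_v\big|\lesssim c^{k/b}s_b(w_v)\qquad(k\ge1,\ \alpha\le b\le2). \tag{8}$$
All these bounds remain valid after deleting any deterministic set of vertices.

## IV. The Spectrum and the Entries of the Eigenvector

We show that $\Gamma$ is an approximate inverse of $M(z)=H(z)+zP$. Suppose $Mg=\phi$ with $|z|\le r$. On directed edges define the messages $m_{x\to u}=(g_x-zg_u)/(1-z^2)$. Then
$$g_u=m_{u\to x}+zm_{x\to u},\qquad g_u=\phi_u-z(Pg)_u+z\sum_{x\sim u}m_{x\to u}. \tag{9}$$
Collect $g_u$ and the messages into $u$ in a block $F_u$, and set $\|F\|^2=\sum_uw_u|F_u|^2$. For a coordinate $i$ of $F$, let $w(i)$ be the weight of its block.

To each coordinate we attach a vector $y$.

- For $i=v$, let $y_x=\Gamma_{xv}$ and $y^u_x=\Gamma^u_{xv}$.
- For $i=(v\to o)$, let $y_x=\Gamma^o_{xv}$ and $y^u_x=\Gamma^{o,u}_{xv}$ for $u\ne o$, and set $y^o_x=0$.

Let $S_{xu}=y_x-y^u_x$, and let $S^\circ_{xu}$ be its value when $A_{ux}$ is set to $0$. In both cases
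$$y_u=\delta_{uv}+z\sum_{x\ne u}X_{ux}y^u_x,\qquad S_{xu}=S^\circ_{xu}+zA_{ux}y^x_u\quad(x\ne u).$$
Pair the second equation of (9) with $y$ and substitute the first of these identities. With sums over ordered pairs,
$$y\cdot\phi=g_v+z\sum_{u,x}g_up_{ux}S_{xu}+z\sum_{u\sim x}\big(g_uy^u_x-y_xm_{u\to x}\big).$$
The last summand equals $z(m_{x\to u}y^u_x-m_{u\to x}y^x_u)-S^\circ_{xu}m_{u\to x}$, and its antisymmetric part cancels. For $i=(v\to o)$, the pair $(u,x)=(o,v)$ contributes $-zm_{o\to v}$, which turns $g_v$ into $m_{v\to o}$. In all other terms substitute $m_{u\to x}=g_u-zm_{x\to u}$. We obtain the exact identity
$$F+\mathcal EF=\mathcal Y\phi,\qquad(\mathcal Y\phi)_i=y\cdot\phi. \tag{10}$$

To write out $\mathcal E$, put $\Xi_{xu}=S^\circ_{xu}+zp_{ux}y^x_u$. Then
$$\mathcal E_{i,u}=z\Big[p_{uu}y_u-\sum_{x\ne u}X_{ux}\Xi_{xu}+z\sum_{x\ne u}p_{ux}(2X_{ux}+p_{ux})y^x_u\Big],$$
$$\mathcal E_{i,x\to u}=z^2A_{ux}\big(\Xi_{xu}-zp_{ux}y^x_u\big).$$
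The one exception is the pair $(o,v)$, which contributes only $zp_{ov}$ to $\mathcal E_{i,o}$. For $u\ne o$, the term $\Xi_{xu}$ sums the paths from $x$ to $v$ that visit $u$ without using the edge $xu$. For $u=o$ it sums the paths from $x$ to $v$ that avoid $o$. In either case each path closes a cycle through $u$, using $ux$ and, if $u=o$, the edge $vo$.

Let $e^{[k]}_{iu}$ be the Euclidean norm of the part of $\mathcal E^{[k]}$ in row $i$ and block $u$. Write $\lesssim_k$ when a fixed power of $k+1$ is also hidden. Then
$$\mathbb Ee^{[k]}_{iu},\ \mathbb E(e^{[k]}_{iu})^2\ \lesssim_k\ c^k\frac{w_u^2}n\hat q_{uv}\quad(u\ne o),\qquad \mathbb E(e^{[k]}_{io})^2\lesssim_kc^kq_{ov}. \tag{11}$$
The first moments follow from Lemma 4, the independence of $\Xi_{xu}$ from $A_{ux}$, and $\sum_xp_{ux}\hat q_{xu}\lesssim w_u^2/n$. The second moments follow from orthogonality, since each edge set occurs at most twice in $\sum_xX_{ux}\Xi_{xu}$. The terms without $\Xi$ carry an extra factor $p$, and their second moments are only $O(\bar p)$ times these bounds.

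**Lemma 5.** *With high probability $M(z)$ is invertible for all $|z|\le r$. For $\phi=w$ and $\phi=w\sigma$ we have $\sup_z\|F\|=O_P(\sqrt n\,L)$.*

*Proof.* The operator norm of $\mathcal E^{[k]}$ is at most its Hilbert–Schmidt norm, whose square is $\sum_{i,u}(w(i)/w_u)(e^{[k]}_{iu})^2$. Row $v\to o$ does not depend on $A_{vo}$, and $\sum_op_{vo}w_o\le cw_v$. So (11) gives
$$\mathbb E\|\mathcal E^{[k]}\|_{HS}^2\lesssim_kc^k\Big[\sum_{u,v}q_{uv}\hat q_{uv}+\sum_{v,o}p_{vo}q_{vo}\Big]\lesssim_kc^k .$$
Since $r^2c<1$, we have $\sup_z\|\mathcal E\|=O_P(1)$. Moreover the terms with $k>K$ have small total norm, with probability close to $1$, when $K$ is a large constant.

Let $\mathcal C$ be the set of vertices on cycles of length at most $K+1$ in the graph. We claim that for $k\le K$ the blocks $u\notin\mathcal C$ contribute $O_K(\bar p)$ to the expectation above. Only the terms with $\Xi$ need attention. For $u\notin\mathcal C$, the product of $A$ around the cycle of each such term is zero. We may therefore subtract the same term with $X$ replaced by $A$ on that cycle. Expanding $A=X+p$ leaves boundedly many patterns, in each of which at least one cycle edge carries $p$ instead of $X$.

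In each pattern, sum over the interior vertices of every run of $p$'s. A run from $x$ to $x'$ then has coefficient $O_K(q_{xx'})$. The remaining vertices are determined by the monomial in $X$ up to boundedly many choices. Orthogonality therefore gives the same bound as before, for a shortened cycle, except that each run carries $q_{xx'}^2\lesssim\bar p\,q_{xx'}$. This proves the claim. Hence, with probability as close to $1$ as we like, the columns outside $\mathcal C$ have norm at most $1/4$.

It remains to show that $F$ has little mass on $\mathcal C$. First-moment counts give three facts.

- The size and total weight of $\mathcal C$ are tight. Indeed the expected number of short cycles is bounded, and the number through a vertex of weight above $T$ has mean $O_K(T^{1-\alpha})$.
- For fixed $R$, the $(R+1)$-neighborhoods of these cycles have tight total weight and are unicyclic with high probability. Indeed the expected number of minimal connected subgraphs of bounded size with two cycles is $O(L^4/n+\bar p)$.
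- For large $n$, the number of non-backtracking walks of length at most $R+1$ from $\mathcal C$ is $O_P(Rc^R)$, with a constant independent of $R$. Each such walk follows its cycle and then leaves along a path.

In a unicyclic graph at most two such walks share their length, start and last edge. Iterate (9) $R$ times and apply Cauchy–Schwarz, using $|(Pg)_x|\lesssim w_xn^{-1/2}\|F\|$. This gives
$$\|F|_{\mathcal C}\|\le\Big(O_P\big(r^R\sqrt{Rc^R}\big)+o_P(1)\Big)\|F\|+O_P\big(\max_x|\phi_x|/w_x\big),$$
where only the last constant depends on $R$. For large $R$, (10) then yields
$$\|F\|\le2\|\mathcal Y\phi\|+O_P\big(\max_x|\phi_x|/w_x\big)$$
for all $z$ and all solutions at once, with probability as close to $1$ as we like. Taking $\phi=0$ proves invertibility. For $|\phi|\le w$, (3) and (7) give $\mathbb E\|\mathcal Y^{[k]}\phi\|^2\lesssim c^knL^2$. ∎

*Proof of Proposition 1, under the general assumptions.* Let $U$ be the matrix with columns $w$ and $w\sigma$, and let $\phi,\phi'$ be columns of $U$. Sum the vertex rows of (10) against $\phi'$. Orthogonality gives the second-moment bound (11) for the combined row, with $\hat q_{uv}$ replaced by $\sum_vw_v^2\hat q_{uv}\lesssim w_u^2+w_uL^2$. So that row has dual norm $O_P(L)$. By Lemma 5 and (5), uniformly in $|z|\le r$,
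$$N(z):=\tfrac1nU^TM^{-1}U=\tfrac1nU^TU+O_P(\bar p^{3/2}).$$
Since $P=\frac anU\operatorname{diag}(1,\theta)U^T$,
$$\frac{\det H}{\det M}=\det\big(I_2-za\operatorname{diag}(1,\theta)N(z)\big)\to(1-cz)(1-\mu z).$$
By Rouché's theorem, $\det H$ has exactly two zeros in the disk. They are simple and tend to $1/c$ and $1/\mu$, and they are real by conjugation symmetry. Now use (1) and let $r\uparrow1/\sqrt c$. ∎

At $z_2=1/\lambda_2$, the equation $Hf=0$ reads $f=z_2M^{-1}Pf$. The $2\times2$ matrix above shows that we can normalize
$$f=M(z_2)^{-1}(w\sigma+\xi w),\qquad|\xi|+|z_2-1/\mu|=o_P(1).$$
In the power-law model $\frac anU^TU=(c+O(\bar p))I_2$, so this error is $O_P(\bar p)$. We compare $f$ with
$$Y=\Gamma(1/\mu)\,(w\sigma).$$

**Lemma 6.** *Let $\alpha\le b<2$ and $b>\beta$. Then $\mathbb E|Y_v-w_v\sigma_v|\lesssim s_b(w_v)$. With high probability $|f_v-Y_v|\le\zeta R_v$ for all $v$, where $\mathbb ER_v\lesssim w_v+s_b(w_v)$ and $\zeta=o_P(1)$. In the power-law model, $\zeta=O_P(\bar p^{1/b-1/2})$.*

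*Proof.* Choose $r\in(1/\mu,c^{-1/b})$. Summing (8) over $k$ gives the first claim. It also bounds the effect of changing $1/\mu$ to $z_2$ and of adding $\xi w$.

By (10), what remains is $|(\mathcal EF)_v|\le\|F\|\sum_kr^kn_{v,k}$, where $n_{v,k}^2=\sum_u(e^{[k]}_{vu})^2/w_u$. Let $L_v=\max(L,\sqrt{w_v})$. Since $\sum_uw_u^{5/2}\lesssim nL$, the two bounds in (11) give
$$\mathbb En_{v,k}\lesssim_k\min\Big(\frac{c^kw_vL_v}n,\ \sqrt{\frac{c^kw_v}n}\Big)\le\frac1{L_v}\Big(\frac{c^kw_vL_v^2}n\Big)^{1/b}.$$
Sum over $k$ and multiply by $\sqrt nL$. The result is $\lesssim\sqrt n\,(w_vL_v^2/n)^{1/b}$. This equals $\bar p^{1/b-1/2}s_b(w_v)$ if $L_v=L$, and is $\lesssim\bar p^{1/b-1/2}w_v$ otherwise. ∎

## V. Noise from the Hubs

We now prove Theorem 2. We are in the power-law model with $\alpha=\tau-2<\beta$, and $s_\beta(w)/w=(n^\kappa/w)^{1-1/\beta}$.

Part (b) follows from Lemma 6. For $b$ close to $\beta$, we have $s_b(w)=o(w)$ uniformly over $w\ge n^{\kappa+\varepsilon}$.

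For part (a) we use the local limit theorem for inhomogeneous random graphs [15, Ch. 3]. The empirical law of neighborhoods of any fixed depth, with their weights and labels, converges in probability to that of a branching process. In it, the children of $(w,\sigma)$ form a Poisson process with intensity $aww'(1+\theta\sigma\sigma')$ relative to the law of $(w',\sigma')$. The tree from a root of weight $w$ is finite with probability $e^{-wh_*}$, where $h_*$ is the positive root of
$$h=a\,\mathbb E\big[w(1-e^{-wh})\big]. \tag{12}$$
By (1), $H$ is invertible on each tree component, so $f$ vanishes there.

We follow $Y$ through the transforms
$$\Lambda_\pm(t)=\frac an\sum_xw_x(1\pm\theta\sigma_x)(e^{itY_x}-1),$$
$$\Psi=\Lambda_+-\Lambda_-,\qquad h=\min_\pm(-\operatorname{Re}\Lambda_\pm)\ge0 .$$
Here $\Psi$ measures the signal and $h$ the noise. Put $s=s_\beta(1)$, so that $(ts)^\beta=(t\Delta)^\beta\Delta^{-\alpha}$.

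**Lemma 7.** *The following bounds hold uniformly in $t$. They also hold uniformly for the graphs obtained by deleting one twin pair of weight at most $L^2$.*

*(A) For $0<t\le1$, $\ \mathbb E|\Psi(t)|\lesssim t\log n+n^{-(\alpha-1)/8}(ts)^\beta$.*

*(B) For fixed $\eta>0$ and $1/\Delta\le t\le1$, with high probability $h(t)\ge\min\big(h_*-\eta,\ n^{-\eta}(ts)^\beta\big)$.*

*Proof.* We first derive a recursion from $t$ to $\mu t$. Splitting off the first edge of each path gives
$$Y_v=\rho_v+\mu^{-1}\sum_xA_{vx}Y^v_x,\qquad\rho_v=w_v\sigma_v-\mu^{-1}(PY^v)_v, \tag{13}$$
and $\mathbb E|\rho_v|\lesssim w_v$ by (5). Let $\mathbb E_v$ average over the edges at $v$. Then
$$\mathbb E_ve^{i\mu tY_v}=e^{i\mu t\rho_v}\prod_x\big(1+p_{vx}(e^{itY^v_x}-1)\big).$$
Take logarithms and use $|e^{iy}-1|^2=2(1-\cos y)$. This gives
$$\mathbb E_ve^{i\mu tY_v}=e^{i\mu t\rho_v+w_v\Lambda^v_{\sigma_v}(t)}+O\Big(\frac{w_v\Delta}n\min\big(1,w_v|\Lambda^v_{\sigma_v}(t)|\big)\Big). \tag{14}$$
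The operators $I-\mathbb E_v$ are commuting orthogonal projections. Hence the variables $G_v=(I-\mathbb E_v)e^{i\mu tY_v}$ satisfy
$$|\mathbb EG_u\overline{G_v}|\le\mu^2t^2\,\|Y_u-Y_u^v\|_{L^2}\,\|Y_v-Y_v^u\|_{L^2}. \tag{15}$$
Use (6) to bound (15) and to replace $\Lambda^v$ by $\Lambda$ in (14). Note also that $\mathbb E|\Lambda^v_\pm(t)|\lesssim tL$. For deterministic $|g_v|\le2w_v\mathbf 1\{w_v\le T\}$ we get
$$\mathbb E\Big|\frac1n\sum_vg_v\Big(e^{i\mu tY_v}-e^{i\mu t\rho_v+w_v\Lambda_{\sigma_v}(t)}\Big)\Big|\lesssim\frac{T^2tL}{\sqrt n}. \tag{16}$$

For heavier vertices we use the bound
$$\mathbb E\big|e^{itY_v}-1-itY_v\big|\lesssim w_v\big(t+(ts)^\beta\big)\qquad(0<t\le1). \tag{17}$$
To prove it, note that $|e^{iy}-1-iy|\lesssim|y_1|+y_2^2$ whenever $y=y_1+y_2$. Split level $k$ of $tY_v$ as in (7), at weight $\mu^k/t$ if $\mu^k\le t\Delta$ and at $\infty$ otherwise. Put level $0$ and the heavy parts in $y_1$. Distinct levels are orthogonal, so the left side of (17) is at most a constant times
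$$w_v\Big[t+\sum_{\mu^k\le t\Delta}c^k(t/\mu^k)^\alpha+\sum_{\mu^k>t\Delta}c^k(t/\mu^k)^2L^2\Big].$$
Since $c=\mu^\beta$ and $\alpha<\beta<2$, both sums are $\lesssim(ts)^\beta$.

*Proof of (A).* For $t\le1/\Delta$, (5) and (17) give $\mathbb E|\Psi(t)|\lesssim t$. For larger $t$, split the sum $\Psi(\mu t)$ at weight $T=n^{1/8}$. By (3), (5) and (17), the heavy part has mean modulus $\lesssim t+T^{1-\alpha}(ts)^\beta$.

Apply (16) to the light part. Its error is $O(t)$ because $L\le n^{1/4}$, and dropping $\rho_v$ also costs $O(t)$. Pair each vertex with its twin, and use $|e^{w\Lambda_+}-e^{w\Lambda_-}|\le w|\Psi|$ and $\frac{a\theta}n\sum_vw_v^2\le\mu$. We obtain
$$\mathbb E|\Psi(\mu t)|\le\mu\,\mathbb E|\Psi(t)|+O\big(t+T^{1-\alpha}(ts)^\beta\big).$$
Iterating $O(\log n)$ times proves (A), since $\beta>1$.

*Proof of (B).* Write $t=t_J$, where $t_j=\mu^jt_0$ and $1/\mu<t_0\Delta\le1$. A vertex $u$ of largest weight has $Y_u=(1+o_P(1))w_u\sigma_u$ by (7). Its term alone gives $h(t_0)\ge h_0$ with high probability, where $h_0$ is a constant times $\Delta^{-\alpha}$.

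Let $T$ be a large constant, and set
$$\varphi(h)=(1-2/T)\,a\,\mathbb E\big[w(1-e^{-wh});\,w\le T\big].$$
This function is increasing and concave. As $T\to\infty$, its slope at $0$ tends to $c$ and its positive fixed point tends to $h_*$. In $-\operatorname{Re}\Lambda_\pm(t_{j+1})$, discard the nonnegative terms with $w_v>T$ and apply (16). For large $n$,
$$h(t_{j+1})\ge(1+1/T)\,\varphi(h(t_j))-\mathrm{err}_j,\qquad\mathbb E\,\mathrm{err}_j\lesssim\mu^j\Delta^{-\alpha-1/2}.$$
With high probability, $\mathrm{err}_j\le\mu^j\Delta^{-\alpha-1/4}$ for all $j<J$.

Define $h_{j+1}=\varphi(h_j)$. Since $\varphi'(0)>\mu$ and $\mu^J\Delta^{-\alpha}\to0$, we have $h_j\gtrsim\mu^j\Delta^{-\alpha}$ for $j\le J$. So $\mathrm{err}_j\le h_{j+1}/T$, and $h(t_j)\ge h_j$ by induction. For any $c'<\varphi'(0)$, the sequence $h_j$ grows by a factor at least $c'$ until it reaches a fixed positive level. It then exceeds $h_*-\eta$ within boundedly many steps. Since $c^Jh_0\asymp(ts)^\beta$, taking $c'$ close to $c$ proves (B). ∎

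*Proof of Theorem 2(a).* It suffices to treat $I=\{v:W\le w_v\le TW\}$ for each large constant $T$, since $I$ contains all but a fraction $O(T^{-1-\alpha})$ of $V_W$. We have $TW\le n^\kappa\le L^2$, and $|I|$ is at least a positive power of $n$.

Set $\ell=n^{-\delta}s_\beta(W)$. If $\delta>0$ is small enough, then
$$\ell\ge n^\delta W,\qquad W(s/\ell)^\beta=n^{\delta\beta},\qquad\frac1{|I|}\sum_{v\in I}|f_v-Y_v|=o_P(\ell). \tag{18}$$
The last statement is Lemma 6 with $b$ close to $\beta$.

Let $\chi_\pm(u)$ be the average of $e^{iuY_v/\ell}$ over the vertices of $I$ with label $\pm$. By (15) and (6), replacing each term by its $\mathbb E_v$-average costs $O(|I|^{-1/2}+|u|L^2/\sqrt n)$ in mean. By (6), deleting the twin $\bar v$ costs $O(|u|L^2/\sqrt n)$. By (14), each term is then
$$\exp\Big(w_v\Lambda^{v,\bar v}_{\sigma_v}\big(u/\mu\ell\big)\Big),$$
up to an error of mean $O(|u|W/\ell+\bar p)$.

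Compare twins using (A) and (18). For small $\delta$ there is $\delta'>0$ with $\mathbb E|\chi_+(u)-\chi_-(u)|\lesssim n^{-\delta'}(1+u^2)$. Near $u=0$ we also have the crude bound $O(n|u|)$. Therefore
$$\int|\chi_+(u)-\chi_-(u)|\,e^{-u^2/2}\,\frac{du}{|u|}\to0. \tag{19}$$
Let $\pi_n$ be the average of $e^{-w_vh_*}$ over $I$. By (B) and (18),
$$|\chi_\pm(u)|\le\pi_n+o_P(1)\qquad\text{for each fixed }u\ne0. \tag{20}$$

Let $\nu_\pm$ be the empirical laws of $f_v/\ell$ on the two halves of $I$. By (18), their characteristic functions $\hat\nu_\pm$ also obey (20). Tree components give $\nu_\pm(\{0\})\ge\pi_n-o_P(1)$; this is trivial if $W\to\infty$ and follows from the local limit if $W$ is bounded. So for a standard Gaussian $u$,
$$\mathbb E_u\operatorname{Re}\hat\nu_\pm(u)=\int e^{-y^2/2}\,d\nu_\pm\ge\pi_n-o_P(1).$$
Together with (20), this forces $\mathbb E_u|\hat\nu_\pm(u)-\pi_n|^2\to0$. Hence
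$$\sup_t\int e^{-(y-t)^2/2}\,d(\nu_\pm-\pi_n\delta_0)(y)\to0,$$
and the measures in this display are positive up to mass $o_P(1)$.

Let $\Phi$ be the Gaussian distribution function, so that $|\mathbf 1\{y>t\}-\Phi(y-t)|\le e^{-(y-t)^2/2}$. The atoms $\pi_n\delta_0$ cancel in $\nu_+-\nu_-$. Therefore
$$\sup_t\big|(\nu_+-\nu_-)(t,\infty)\big|\le\sup_t\Big|\int\Phi(y-t)\,d(\nu_+-\nu_-)(y)\Big|+o_P(1).$$
Since $\Phi$ is Lipschitz, (18) lets us replace $f$ by $Y$ on the right. By Fourier inversion the result is at most the integral in (19), which tends to $0$. ∎

## VI. Reconstruction Above the Second Threshold

*Proof of Theorem 3(a).* We prove it under the general assumptions, whenever $\alpha>\beta$ and the limiting weight is unbounded. This covers both cases of the statement.

Take $b=\alpha$, so that $s_b(w)\le w$. By Lemma 6, $\frac1n\sum_v|f_v-Y_v|\to0$. By (8), cutting $Y_v$ off at path length $R$ changes it by $O(w_v(c^{1/\alpha}/\mu)^R)$ in mean. Apply (13) $R$ times to the truncated sum. The source terms now have mean modulus $o(w_v)$, by (5) and $P(w\sigma)=\mu w\sigma+o(w)$. Up to an error $o(w_v)$ in mean, the truncated sum is therefore
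$$Z_R=\mu^{-R}\sum_xw_x\sigma_x,$$
summed over the endpoints of the paths of length $R$ from $v$ in the graph.

By the local limit and Fatou's lemma, the same sums on the tree converge to a limit $Z$ in $L^1$, also when weighted by the root's weight. The empirical law of $(\sigma_v,f_v)$ converges to that of $(\sigma,Z)$. Given the root $(w,\sigma)$, the variable $Z$ is compound Poisson with rate proportional to $w$ and mean $w\sigma$.

Define $\Lambda_\pm$ and $h$ from $Z$ as in Section V, with expectations in place of averages. The conditional characteristic function of $Z$ at $\mu t$ is $e^{w\Lambda_\sigma(t)}$, so
$$h(\mu t)\ge a\,\mathbb E\big[w(1-e^{-wh(t)})\big].$$
Since $Z$ is not identically zero, the continuous function $h$ is positive for small $t\ne0$. Thus $\liminf_{t\to\infty}h(t)\ge h_*$ by (12), and so $\Pr[Z=0]\le\mathbb Ee^{-wh_*}$. Tree components already make $f_v$ exactly zero on this fraction of the vertices. It follows that the overlap converges to $|\mathbb E[\sigma\operatorname{sgn}Z]|$.

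The weighted tree does not depend on the root's label. Each child copies its parent's label with probability $\theta$ and otherwise draws a uniform one. This couples the two root labels so that $Z^+\ge Z^-$, and
$$\mathbb E[\sigma\operatorname{sgn}Z]=\tfrac12\,\mathbb E\big[\operatorname{sgn}Z^+-\operatorname{sgn}Z^-\big]$$
has a nonnegative integrand. By the law of large numbers, $Z^\pm/w\to\pm1$ as $w\to\infty$. So the expectation is positive. ∎

*Proof of Theorem 3(b).* Condition on the marked edges. Every other pair is then an edge independently with probability $(1-\varepsilon)p_{uv}/(1-\varepsilon p_{uv})$. The squared Hellinger distance to the model with probabilities $(1-\varepsilon)p_{uv}$ is $O(\sum p_{uv}^3)=o(1)$, so we may work in that model.

A vertex of weight $w$ is kept with limiting probability $\pi(w)=e^{-\varepsilon aw\mathbb Ew}$, whatever its label. Hence the empirical law of the kept vertices converges, with unbounded limiting weight. The sum of their cubed weights has mean $O(n)$. So the remaining graph satisfies the general assumptions for every $\alpha<2$, with a tight constant in the tail bound.

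Its branching ratio is $c'=(1-\varepsilon)a\,\mathbb E[w^2\pi(w)]$, which tends to $c$ as $\varepsilon\to0$. For small $\varepsilon$ we still have $\theta c'>\sqrt{c'}$, and the proof of (a) applies with $\alpha$ close to $2$. ∎

## VII. Conclusion

In the two-group power-law model with $3<\tau<4$, the sign rule of [1] has threshold $\mu=c^{1/(\tau-2)}$, although its eigenvalue leaves the bulk at $\sqrt c$. The signal-to-noise ratio $\mu^2/c$ that it needs is $c^{(4-\tau)/(\tau-2)}$, which is unbounded in $c$. Between the two thresholds the eigenvector is accurate on the hubs, and these same hubs swamp the signal at lower degrees. A well-separated real eigenvalue therefore does not guarantee that its eigenvector gives a useful partition.

We have not treated the critical value $\mu=c^{1/(\tau-2)}$, more than two groups, or graphs with exactly prescribed degrees. Our lower bound concerns thresholds of the eigenvector. It does not cover procedures that return to the graph, such as belief propagation started from the labels of the hubs.
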